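\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\nA{{\mathtt A}}
\def\nT{{\mathtt T}}
\def\nC{{\mathtt C}}
\def\nG{{\mathtt G}}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\artanh}{artanh}

\title{Probabilistic Models over Strings:\\ TKF91 Inference Can Be Hard on Typical Data, Assuming LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known exact algorithms for the likelihood of unaligned sequences on a phylogeny are exponential in the number of taxa, so practical methods rely on approximations. Assuming the hardness of learning with errors (LWE), we show that no polynomial-time approximation works for all TKF91 models, even when the tree and the parameters are known and the sequences are drawn from the model itself. We construct explicit stationary and reversible TKF91 models on DNA, each with a single rate matrix and with size polynomial in a parameter $k$. For these models, an efficient algorithm comes within a factor $\exp(k^{1/10})$ of the likelihood only with vanishing probability, and every efficient sampler is at total variation distance $1-o(1)$ from the posterior. The data determine certain ancestral nucleotides, and which of two rate matrices was used, but no efficient method does asymptotically better than guessing. If one substitution rate may differ on four branches, the same holds for the choice between two topologies. The models have vanishing GC content, many more taxa than sites, and branch lengths ranging from inverse polynomial to logarithmic.
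\end{abstract}

{\bf keywords} indel, statistical alignment, TKF91, string transducers, phylogenetics, average-case complexity, learning with errors

\section{Introduction}

When the homology of the sites is known, Felsenstein's recursion \cite{Fel} computes likelihoods and ancestral posteriors on any phylogeny in polynomial time. Models with insertions and deletions, such as TKF91 \cite{TKF}, treat the homology as unknown. The likelihood is then the normalization of a tree-shaped graphical model whose variables are strings and whose factors are transducers. For $L$ sequences of length $N$, the known exact algorithms take at least $N^L$ steps \cite{Hein,Lunter}. Bouchard-C\^ot\'e \cite{BC} derived such an algorithm from tensor products of triangular matrices, and proposed Markov chain Monte Carlo, sequential Monte Carlo and low-rank matrices as ways to handle larger trees. Sampling and pruning schemes are what is used in practice \cite{HB,RS,West}; see \cite{MGA} for a recent survey.

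Can some scheme of this kind play the role of Felsenstein's recursion, giving an accurate answer in polynomial time for every tree and every choice of rates? A worst-case lower bound would not settle the question. A statistical method only has to work on data that the model is likely to produce.

We show that the answer is negative, assuming that learning with errors (LWE) is hard. This standard cryptographic assumption follows from the worst-case quantum hardness of lattice problems. We construct TKF91 models on DNA whose size is polynomial in a parameter $k$. They are stationary and reversible, their trees are binary, and all branches share the same bounded rates. For data drawn from these models:
\begin{itemize}
\item The data determine the subsequence of $\nC$'s and $\nG$'s at the root, but no polynomial-time algorithm predicts even its first letter with probability above $1/2+o(1)$. Posterior sampling of ancestral sequences or indel histories is therefore infeasible (Theorem~\ref{thm:root}).
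\item A polynomial-time algorithm that knows the true model approximates the likelihood within a factor $\exp(k^{1/10})$ with probability only $o(1)$ (Theorem~\ref{thm:lik}).
\item Two rate matrices can be told apart with probability $1-o(1)$, but in polynomial time only with probability $1/2+o(1)$ (Theorem~\ref{thm:rate}).
\end{itemize}
If one substitution rate is allowed to differ on four branches, the same gap holds between two topologies (Theorem~\ref{thm:top}). These results concern particular families, in which the GC content tends to zero, the number of taxa is a large power of the sequence length, and branch lengths range from inverse polynomial to logarithmic.

The proof rests on the linear algebra of a long branch. Many distant copies of a string act as a linear measurement of its letters, blurred along the sequence by the indels. We arrange for this measurement to give the common letters $\nA,\nT$ values that differ by $1$, and the rare letters $\nC,\nG$ values that differ by $1/q$. Random changes among the common letters then conceal the identities of the rare ones, except for two global sums taken modulo $1$. One sum counts the $\nC$'s. The other adds up their positions modulo $q$, with a little noise. Indels on a short branch randomize these positions without touching the rare letters. Each clade thus supplies one LWE sample, whose secret is a part of the ancestral sequence.

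Earlier hardness results for alignment \cite{WJ,Elias} and for maximum likelihood tree search \cite{CT,Roch} concern worst-case inputs. Our work is most closely related to three results on random data, all for aligned sites. Mossel and Roch \cite{MR} relate noisy parity to learning a Markov model on a tree with unknown, singular transition matrices. Mossel and Vigoda \cite{MV} prove slow mixing of particular Markov chains on data from a mixture of trees. Moitra, Mossel and Sandon \cite{MMS} show that root reconstruction can be $\mathbf{NC}^1$-hard on average, although it takes polynomial time. For indel models, efficient reconstruction is known under conditions such as small indel rates or dense taxon sampling \cite{ADHR,DR,GZ,FR}. We know of no earlier average-case lower bound against all polynomial-time algorithms for inference under TKF91.

Three tools in the proof have precedents. Generating functions for the mean of a string with indels are used in trace reconstruction \cite{DOS,NP}. The carrying of rounding errors in Section~\ref{sec:hide} is modeled on sigma-delta quantization \cite{DD}. Fourier analysis of the moments of a random binary word appears in the enumeration of spectral-null codes \cite{FL}.

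\section{Formal description of the problem}

\subsection{Notation}

The alphabet is $\{\nA,\nT,\nC,\nG\}$. We take deletion rate $1$, insertion rate $\lambda=N/(N+1)$, and a reversible substitution rate matrix $Q$ with stationary distribution $\pi$. The string $V$ at the root is stationary: its length is geometric with mean $N$, and its letters are independent with law $\pi$. Strings evolve independently along the branches of a tree $\tau$. We write $\P_\tau(\cdot)$ for the probability of a tuple of strings at the leaves.

\subsection{The TKF91 transducer}\label{sec:tkf}

The transition along a branch of length $t$ can be described as follows \cite{TKF}. Put
\[
\nu=e^{-(1-\lambda)t},\qquad \beta=\frac{\lambda(1-\nu)}{1-\lambda\nu},\qquad \eta=1-\frac\beta\lambda .
\]
The immortal link at the left end leaves $r\ge0$ letters with probability $(1-\beta)\beta^r$. Independently, each site leaves no letter with probability $1-\eta$, and $r\geq1$ letters with probability $\eta(1-\beta)\beta^{r-1}$. The mean number left by a site is $\nu$. Given these numbers, each site that leaves a letter \emph{survives}, as the first of its letters, independently with probability $e^{-t}/\eta$. Surviving letters change according to $\exp(tQ)$, and all other letters are drawn from $\pi$. The numbers of letters and the survival indicators form the \emph{indel history}.

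Let $p(n,m)$ be the probability that length $n$ becomes length $m$. If $G_0$ and $G$ are the generating functions of the two offspring laws above, then
\begin{equation}\label{eq:p}
\sum_m p(n,m)\zeta^m=G_0(\zeta)G(\zeta)^n,\qquad \lambda^np(n,m)=\lambda^mp(m,n).
\end{equation}
The second identity is reversibility. Given that site $i$ survives, its new position $\ell_i$ has law $\P(\ell_i=l)=p(i-1,l-1)$. We will also use that any probability generating function $G(\zeta)=\sum_r g_r\zeta^r$ satisfies
\begin{equation}\label{eq:G}
|G(\zeta)|^2\le 1-g_0g_1|1-\zeta|^2\qquad\text{for }|\zeta|=1 .
\end{equation}

\medskip
\noindent{\bf Problem description: }Given the model and one set of leaf strings drawn from it, approximate the likelihood or sample from the posterior, in time polynomial in the size of the input.

\section{Background}

Algorithms may be randomized. Two sequences of random variables are \emph{indistinguishable} if, for every polynomial-time algorithm, their acceptance probabilities differ by $o(1)$. This relation is transitive, and it holds when the total variation distance is $o(1)$. We use LWE in the following form.

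\begin{assumption}[LWE]\label{as:lwe}
Let $q=q(d)\ge d^{10}$ be an efficiently computable sequence of primes, bounded by a polynomial in $d$. There is a noise law on the integers in $[-d^2,d^2]$ with the following property. If $\sigma$ is uniform in $\{0,1\}^d$, the $\alpha_j$ are uniform in $\Z_q^d$, and the $e_j$ have the noise law, all independently, then polynomially many pairs
\[
(\alpha_j,\ \langle\alpha_j,\sigma\rangle+e_j \bmod q)
\]
are indistinguishable from independent uniform elements of $\Z_q^d\times\Z_q$.
\end{assumption}

Regev \cite{Regev} proved the corresponding statement for secrets uniform in $\Z_q^n$ and Gaussian noise of width $O(\sqrt n)$. His hypothesis is that quantum algorithms cannot efficiently approximate the shortest independent vectors problem within polynomial factors in the worst case. The passage to binary secrets is due to \cite{BLPRS}. In the version of Micciancio \cite{Mic}, it increases the dimension to $d=O(n\log q)$ and multiplies the noise by $O(\sqrt d)$. The resulting width is $O(d)$, so truncation at $d^2$ has a negligible effect.

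Our reductions compute real numbers to polynomially many bits. We ignore the exponentially small errors that this causes.

\section{A family of models}

\subsection{Parameters}

Let $k=d^2$, where $d$ is an integer tending to infinity, and let $N=k^B$ for a large integer constant $B$. Let $q$ be the least prime above $N^{0.4}$, and put
\[
\gamma=k/N,\qquad \delta=k^{-6},\qquad t=\lceil10\ln N\rceil,\qquad \varepsilon=e^{-2t}.
\]
Let $M$ and $R$ be the least powers of two that are at least $k^2$ and $N^{3.5}\varepsilon^{-2}$, respectively. Both are polynomial in $k$.

We write $x\lesssim y$ if $x\le k^by$ for all large $k$, where $b$ is an absolute constant \emph{that does not depend on $B$}. For example, $t\lesssim1$ and $M\lesssim1$. We use finitely many such bounds. The constant $B$ is fixed last, so large that every quantity shown to be $\lesssim N^{-0.01}$ tends to zero. ``With high probability'' means with probability $1-o(1)$.

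Unless stated otherwise, the notation of Section~\ref{sec:tkf} refers to the length $t$ just defined. Thus $\nu\to1$, and $\eta$ and $1-\beta$ are both asymptotic to $1/(1+t)$. In particular, $1/\eta$ and every fixed moment of the offspring laws are $\lesssim1$.

\subsection{The rate matrix}

Call $\nA,\nT$ \emph{common} and $\nC,\nG$ \emph{rare}. In the order $\nA,\nT,\nC,\nG$, and with $\kappa=\gamma/((1-\gamma)q)$, define
\begin{align*}
\pi&=\tfrac12(1-\gamma,\,1-\gamma,\,\gamma,\,\gamma), & u&=(-\gamma,\,-\gamma,\,1-\gamma,\,1-\gamma),\\
f&=\tfrac12(1,\,-1,\,1/q,\,-1/q), & g&=(-\kappa,\,\kappa,\,1,\,-1).
\end{align*}
The functions $1,u,f,g$ are orthogonal in $L^2(\pi)$. Let $\Pi_\phi(x,y)=\phi(x)\phi(y)\pi(y)/\|\phi\|_\pi^2$ be the projection on $\phi$. For $c\in\{1,2\}$, set $Q_c=\Pi_1-\mathrm{Id}-c\,\Pi_g$. For every branch length $t$,
\begin{equation}\label{eq:exp}
\exp(tQ_c)=\Pi_1+e^{-t}(\Pi_u+\Pi_f)+e^{-(1+c)t}\,\Pi_g .
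\end{equation}
All four projections satisfy $|\Pi_\phi(x,y)|\le2\pi(y)/\gamma$. Moreover,
\begin{equation}\label{eq:Pg}
\Pi_g(x,y)=\pm\tfrac12+O(\gamma)\ \text{ if $x$ and $y$ are rare},\qquad |\Pi_g(x,y)|\le 2\pi(y)/q\ \text{ otherwise},
\end{equation}
with the plus sign when $x=y$. Hence $Q_c$ is a reversible rate matrix with positive, bounded rates. It is invariant under exchanging $\nA$ with $\nT$ and $\nC$ with $\nG$ simultaneously. It amounts to Felsenstein's model \cite{Fel} with an additional exchange of $\nC$ and $\nG$ at rate about $c/2$, and with relative changes of order at most $1/q$ in the other rates.

\subsection{The trees}

Let $\tau_0$ be the perfect binary tree with $MR$ leaves. The $M$ branches at level $\log_2M$ have length $\delta$, the terminal branches have length $t$, and all other branches have length $1/(N^2MR)$. We write $Y$ for the tuple of its leaf strings.

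Let $\tau_1$ be obtained by attaching an outgroup to the root of $\tau_0$, on a branch of length $t'=\lceil(\ln k)/10\rceil$. We write $Z$ for the outgroup string. As an unrooted tree, $\tau_1$ is binary.

\subsection{Frames and secrets}

Consider a string with $K$ rare letters. Its \emph{frame} is obtained by replacing each rare letter by a blank. Its \emph{secret} is the vector in $\{0,1\}^K$ that lists the rare letters, with $1$ for $\nC$. The \emph{weight} of a secret is its number of ones. The \emph{spacers} are the $K+1$ runs of common letters before, between and after the rare ones. The string is \emph{regular} if $k^{0.95}\le K\le k^{4/3}$ and every spacer has length in $[N/(2k^3),2N]$. A regular string has length at most $k^2N$. We write $F$ and $s$ for the frame and the secret of $V$.

\begin{lemma}\label{lem:core}
Up to an error $o(1)$ in total variation, $(V,Y)$ is generated as follows. Draw $V$. Draw $M$ conditionally independent strings $W_1,\dots,W_M$, each by keeping the rare letters of $V$ and letting every spacer evolve independently for time $\delta$ under a two-letter TKF91 model that does not depend on $c$. From each $W_j$, draw $R$ independent leaves at distance $t$.

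Let $a_j$ be the vector of rare positions in $W_j$. With high probability, $V$ is regular and the following hold given $V$.
\begin{enumerate}
\item[(a)] With high probability all $W_j$ are regular, and their rare positions are within $N^{0.65}$ of those in $V$.
\item[(b)] The vectors $a_j\bmod q$ are jointly within $o(1)$ in total variation of independent uniform vectors. Given $F$ and a value of $a_j\bmod q$, the frame of $W_j$ can be sampled from its conditional law in polynomial time, with exponentially small error.
\item[(c)] Given also the indel history, the common letters of $W_j$ are independent, and each takes either value with probability at least $\delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
At stationarity, events occur at mean rate $O(N)$. The probability of any event on the branches of length $1/(N^2MR)$ is therefore $O(1/N)$, and we may contract them. On the branches of length $\delta$, suppress every event that creates, deletes or changes a rare letter. Also lower the rate between $\nA$ and $\nT$ by $O(\gamma)$, to $(1-\gamma)/2$. The expected number of suppressed events is $O(kM\delta)=o(1)$. What remains is the stated process, with insertion rate $\lambda(1-\gamma)$. Each rare letter serves as the immortal link of the next spacer.

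The number $K$ is geometric with mean $k$. Given $K$, the spacer lengths of $V$ are independent and geometric with mean asymptotic to $N/k$. By a union bound, with high probability $V$ is regular and all these lengths lie in $[N/k^3,N]$. Fix such a $V$.

The change in the length of a spacer has mean $O(k)$ and variance $O(N)$. It exceeds $N^{0.6}$ in absolute value with probability $O(N^{-0.2})$, which gives (a).

In the two-letter model, a site leaves no letter with probability at least $\delta/2$ and one letter with probability at least $1/2$. By \eqref{eq:G}, the generating function of the new length of a spacer has modulus at most $\exp(-2\delta N/(k^3q^2))\le e^{-k}$ at every $q$th root of unity other than $1$. Its residue modulo $q$ is thus within $qe^{-k}$ of uniform. The residues of the first $K$ spacer lengths are in bijection with $a_j\bmod q$. To prescribe them, simulate each spacer repeatedly, at most $q^2$ times, until its residue is correct. This gives (b).

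Finally, a surviving common letter changes with probability $(1-e^{-(1-\gamma)\delta})/2\ge\delta/4$, and an inserted letter is uniform. This gives (c).
\end{proof}

From now on we work with the process of Lemma~\ref{lem:core}. We call $R$ independent leaves at distance $t$ from a string $w$ a \emph{star} with center $w$.

\section{Stars as linear measurements}

\subsection{What the stars reveal}

\begin{proposition}\label{prop:decode}
There is a function of $Y$, the same for both values of $c$, that equals $(s,a_1)$ with high probability.
\end{proposition}

\begin{proof}
Consider one star with a regular center $w$ of length $n$, rare positions $a$ and secret $s$. The length $m$ of a leaf has mean $\nu n+\beta/(1-\beta)$ and variance $\lesssim N$. The average leaf length therefore determines $n$, except with probability $\lesssim N^{-2}$.

Let $\phi\in\{u,f\}$, and let $\psi$ be a function with $|\psi(l)|\lesssim N+l$. For a leaf $y$, put $T=\sum_{l\le m}\psi(l)\phi(y_l)$. By \eqref{eq:exp},
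\begin{equation}\label{eq:mean}
\varepsilon^{-1}\E T=\sum_{i=1}^n\phi(w_i)\,\E\psi(\ell_i).
\end{equation}
Given the indel history, the $\phi(y_l)$ are independent. Their means are at most $e^{-t}$ in absolute value, and their second moments are at most $2\|\phi\|_\pi^2$. Hence $\E T^2\lesssim\|\phi\|_\pi^2N^3+e^{-2t}N^4$. Averaging $T/\varepsilon$ over the star estimates \eqref{eq:mean} with variance $\lesssim N^{-1.5}$ for $\phi=u$, and $\lesssim N^{-0.5}$ for $\phi=f$.

\emph{Positions.} Take $\phi=u$ and $\psi(l)=(x-l)_+$, for every positive integer $x\le2k^2N$. Write $\Psi_x(i)=\E(x-\ell_i)_+$. Since $n$ is known, Chebyshev's inequality and a union bound give all the sums $\sum_{i\in a}\Psi_x(i)$ within $N^{-0.1}$, except with probability $\lesssim N^{-0.3}$.

These estimates determine $a$. Indeed, let $a'\ne a$ be the rare positions of another regular string of length $n$. Let $i_0$ be the first position in exactly one of the two sets, say in $a$. Put $H=\lceil N^{0.9}\rceil$ and $x=i_0+H$. For $i\le n$ we have $\E(\ell_i-i)^4\lesssim N^2$, so $\P(|\ell_i-i|\ge H)\lesssim N^{-1.6}$. Positions beyond $i_0+2H$ therefore contribute $\lesssim N^{-0.6}$ to either sum. The interval $(i_0,i_0+2H]$ contains no point of $a$ and at most one point of $a'$. The function $\Psi_x$ is nonnegative and nonincreasing, because $\ell_{i+1}$ is distributed as $\ell_i$ plus an independent offspring number. Up to an error $\lesssim N^{-0.6}$, the two sums thus differ by at least
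\[
\Psi_x(i_0)-\Psi_x(i_0+1)\ge\eta\,\P(\ell_{i_0}<x)\ge\eta/2,
\]
which is much larger than $N^{-0.1}$.

\emph{Secret.} Take $\phi=f$, and let $\psi$ be the affine function with $\E\psi(\ell_i)=i$ for all $i$. We obtain $\sum_i i f(w_i)$ within $1/20$, except with probability $\lesssim N^{-0.5}$. Modulo $1$, the function $f$ equals $1/2$ on both common letters. Since $n$ and $a$ are known, we obtain $\langle a,s\rangle/q$ modulo $1$ within $1/20$.

With high probability this succeeds for all $M$ stars. Suppose that the $a_j\bmod q$ are independent and uniform, as Lemma~\ref{lem:core}(b) allows. For $s'\ne s$, each $\langle a_j,s-s'\rangle/q$ is within $1/10$ of an integer with probability at most $1/4$. The probability that this happens for all $j$, for some $s'\ne s$, is at most $2^K4^{-M}=o(1)$. Otherwise $s$ is the only secret consistent with the estimates.
\end{proof}

\subsection{What a star hides}\label{sec:hide}

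The next proposition is the main step. It says that a star depends on the secret essentially only through its weight and an approximate value of $\langle a,s\rangle\bmod q$.

\begin{proposition}\label{prop:hide}
Fix the length $n$ and the rare positions $a$ of a regular string. Let $w$ and $w'$ be random strings with this length and these positions, and with fixed secrets $s$ and $s'$. Suppose that their common letters have the same product law, under which each letter takes either value with probability at least $\delta/4$. Suppose also that $s$ and $s'$ have equal weight, and that
\[
\langle a,s-s'\rangle\equiv e\pmod q\qquad\text{for some }|e|\le k .
\]
Then, for $c,c'\in\{1,2\}$, the total variation distance between a star with center $w$ under $Q_c$ and a star with center $w'$ under $Q_{c'}$ is $\lesssim N^{-0.07}$.
\end{proposition}

We need three lemmas. For fixed $n$, define the $m\times n$ matrix
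\[
J_m(l,i)=p(i-1,l-1)\,p(n-i,m-l).
\]
The letters inserted after a surviving site have the same law as those left by the immortal link. Hence $e^{-t}J_m(l,i)$ is the probability that site $i$ survives at position $l$ and that the leaf has length $m$. For $z\in\R^n$, define the seminorm
\[
\|z\|_*^2=\sum_m\frac{\|J_mz\|_2^2}{p(n,m)} .
\]
We write $f(w)$ for the vector $(f(w_i))_{i\le n}$.

\begin{lemma}\label{lem:leaf}
Let $w,w'$ be fixed regular strings with the same length and the same rare positions. The total variation distance between their stars, under $Q_c$ and $Q_{c'}$ respectively, is $\lesssim N^{1.75}\|f(w)-f(w')\|_*+N^{-6}$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the laws of one leaf, and let $P_0(y)=p(n,m)\prod_l\pi(y_l)$, where $m$ is the length of $y$. Write $\exp(tQ_c)(x,x')=\pi(x')(1+\Lambda(x,x'))$. By \eqref{eq:exp}, $|\Lambda|\le Ne^{-t}\le N^{-9}$. We have
\[
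\frac{P(y)}{P_0(y)}=\E\bigg[\prod_{i\text{ survives}}\big(1+\Lambda(w_i,y_{\ell_i})\big)\ \bigg|\ m\bigg]\ge\frac12,
\]
where the expectation is over the indel history.

Given $m$, any $j$ specified sites all survive with probability at most $(e^{-t}/\eta)^j$. On expanding the product, the terms of degree at least two in $\Lambda$ contribute at most $\sum_{j\ge2}(nN\varepsilon/\eta)^j\lesssim N^{-16}\varepsilon$. The part of the linear term that comes from $\Pi_g$ is at most $n(e^{-t}/\eta)Ne^{-2t}\lesssim N^{-8}\varepsilon$. The part that comes from $\Pi_u$ is the same for $P$ and $P'$. With $z=f(w)-f(w')$, we therefore get
\[
\bigg|\frac{P(y)-P'(y)}{P_0(y)}-\frac{\varepsilon}{p(n,m)\|f\|_\pi^2}\sum_l(J_mz)_l\,f(y_l)\bigg|\lesssim N^{-8}\varepsilon .
\]
Under $P_0$ and given $m$, the $f(y_l)$ are independent and centered, with variance $\|f\|_\pi^2\ge1/5$. It follows that
\[
\mathrm{KL}(P\|P')\le\sum_y\frac{(P(y)-P'(y))^2}{P'(y)}\le2\sum_y\frac{(P(y)-P'(y))^2}{P_0(y)}\lesssim\varepsilon^2\big(\|z\|_*^2+N^{-16}\big).
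\]
Multiply by $R\le2N^{3.5}\varepsilon^{-2}$ and apply Pinsker's inequality.
\end{proof}

For the rest of this section, put $h=\lceil N^{0.45}\rceil$ and $D=399$. The next lemma shows that the matrices $J_m$ almost annihilate detail at scale $h$.

\begin{lemma}\label{lem:norm}
Let $n\le k^2N$ and $z\in\R^n$.
\begin{enumerate}
\item[(a)] $\|z\|_*\lesssim\|z\|_2$.
\item[(b)] Suppose that $z=\sum_jz^j$ with $\sum_j\|z^j\|_1\lesssim N$. Suppose that each $z^j$ is orthogonal to the polynomials of degree at most $D$, and is supported on an interval of length at most $2h$ at distance at least $N/(4k^3)$ from both ends. Then $\|z\|_*\lesssim N^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $m$, a site survives with probability at most $e^{-t}/\eta$. The column sums of $J_m$ are thus at most $p(n,m)/\eta$. By reversibility \eqref{eq:p}, the transpose of $J_m$ is $\lambda^{m-n}$ times the corresponding matrix from length $m$ to length $n$. So its row sums are at most $\lambda^{m-n}p(m,n)/\eta=p(n,m)/\eta$ as well. Hence $\|J_mz\|_2\le p(n,m)\|z\|_2/\eta$, which gives (a).

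Let $\Delta$ be the forward difference in $i$. By \eqref{eq:p}, $\Delta^rp(i,l)$ is a coefficient of $G_0G^i(G-1)^r$. On the unit circle, $|G(\zeta)-1|\le\nu|\zeta-1|\le|\zeta-1|$. In \eqref{eq:G} we have $g_0g_1=(1-\eta)\eta(1-\beta)$, whose inverse is $\lesssim1$. For $r\le D+1$ this gives
\[
|\Delta^rp(i,l)|\le\sup_{x\ge0}x^re^{-ig_0g_1x^2/2}\lesssim i^{-r/2}.
\]
By Leibniz's rule, $|\Delta^{D+1}J_m(l,i)|\lesssim N^{-(D+1)/2}$ on the interval supporting $z^j$, uniformly in $m$ and $l$. By Newton's interpolation formula, $J_m(l,\cdot)$ differs on that interval from a polynomial of degree at most $D$ by $\lesssim(h/\sqrt N)^{D+1}\lesssim N^{-20}$. Thus $\|J_mz\|_\infty\lesssim N^{-19}$.

Since $\|J_mz\|_1\le p(n,m)\|z\|_1/\eta$, each $m$ contributes $\lesssim N^{-18}$ to $\|z\|_*^2$. The values $m\le N^{10}$ contribute $\lesssim N^{-8}$ in total. By the bound in the first paragraph and Markov's inequality, the remaining values contribute at most $\P(m>N^{10})\|z\|_2^2/\eta^2\lesssim N^{-7}$.
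\end{proof}

The third lemma says that the common letters of a block can absorb a small integer change in their moments.

\begin{lemma}\label{lem:shift}
Let $\xi_0,\dots,\xi_{h-1}$ be independent bits, all but at most $k^2$ of which have mean in $[\delta/4,1-\delta/4]$. Put $\Phi_r=\sum_i\binom ir\xi_i$ for $0\le r\le D$. If $b\in\Z^{D+1}$ satisfies $|b_r|\lesssim h^r/q$, then the total variation distance between $\Phi$ and $\Phi+b$ is $\lesssim h^{-1/2}/q$.
\end{lemma}

\begin{proof}
Let $\|x\|_\T$ be the distance from $x$ to $\Z$. For $\omega\in[-\frac12,\frac12]^{D+1}$, put $A(i)=\sum_r\omega_r\binom ir$. We first claim that, for sufficiently small $\theta$,
\begin{equation}\label{eq:dio}
\frac1h\sum_{0\le i<h}\|A(i)\|_\T\le\theta\quad\Longrightarrow\quad|\omega_r|=O(\theta h^{-r})\ \text{ for all }r .
\end{equation}
Taking successive differences of $A$ with steps $d_1,\dots,d_D$ gives the constant $\omega_Dd_1\cdots d_D$. If all the steps are at most $h/(2D)$, averaging over $0\le i<h/2$ gives $\|\omega_Dd_1\cdots d_D\|_\T\le2^{D+1}\theta<1/4$. Choose the steps among the powers of two. We obtain $\|2^j\omega_D\|_\T\le2^{D+1}\theta$ for $j=0,1,\dots,j_0$, where $2^{j_0}\ge(h/(4D))^D$. If $|2^j\omega_D|<1/4$, then $|2^{j+1}\omega_D|=\|2^{j+1}\omega_D\|_\T$. By induction on $j$, $|2^{j_0}\omega_D|\le2^{D+1}\theta$. This proves the bound for $r=D$. Removing the top term changes $A$ by $O(\theta)$ on $[0,h)$, so we can repeat the argument in each lower degree. This proves \eqref{eq:dio}.

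Let $\varphi(\omega)$ be the Fourier transform of the law of $\Phi$, normalized to have period $1$. For a bit with mean in $[\delta/4,1-\delta/4]$, the transform at $x$ has modulus at most $\exp(-\delta\|x\|_\T^2)$. Therefore
\[
|\varphi(\omega)|\le\exp\Big(-\delta\Big(\sum_i\|A(i)\|_\T^2-k^2\Big)\Big).
\]
If $\sum_i\|A(i)\|_\T^2>k^8$, this is at most $e^{-k}$. Otherwise \eqref{eq:dio} applies with $\theta=k^4h^{-1/2}$. Then $|\omega_r|\lesssim h^{-r-1/2}$ for all $r$, and so $|\langle\omega,b\rangle|\lesssim h^{-1/2}/q$. Fourier inversion gives
\[
\sup_x\big|\P(\Phi=x)-\P(\Phi+b=x)\big|\lesssim\int|\varphi(\omega)|\,|\langle\omega,b\rangle|\,d\omega\lesssim\frac{h^{-1/2}}q\prod_{r=0}^Dh^{-r-1/2}.
\]
By Hoeffding's inequality, both $\Phi$ and $\Phi+b$ lie in the box $|x_r-\E\Phi_r|\le kh^{r+1/2}$, except with probability at most $e^{-k}$. Summing over the integer points of this box completes the proof.
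\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We couple the common letters so that $\|f(w)-f(w')\|_*$ is small. Let $\xi$ and $\xi'$ be the indicator vectors of $\nA$ in $w$ and $w'$. Let $x$ equal $(s-s')/q$ on the rare positions and zero elsewhere. Then
\[
f(w)-f(w')=x+\xi-\xi' .
\]

The \emph{moments} of a vector $z$ about an integer $o$ are $\mu_r(z;o)=\sum_i\binom{i-o}rz_i$ for $0\le r\le D$, where the binomial coefficient is read as a polynomial in $i$. Vandermonde's identity gives
\begin{equation}\label{eq:van}
\mu_r(z;o)=\sum_{r'\le r}\binom{o'-o}{r-r'}\mu_{r'}(z;o').
\end{equation}
Call $z$ \emph{balanced} if $\mu_0=0$ and all its moments are integers. By \eqref{eq:van}, this does not depend on $o$.

Let $o_0$ be the first rare position, and put $o_j=o_0+jh$. Cover the rare positions by the smallest number $j_*$ of consecutive blocks $U_j=[o_{j-1},o_j)$, and let $U$ be their union. By regularity, $|U|\ge N/(2k^3)$. Also, $U$ together with the next $D+1$ positions stays at distance at least $N/(4k^3)$ from both ends.

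\emph{Step 1: a small correction makes $x$ balanced.} The hypotheses say that $\mu_0(x;o_0)=0$ and $\mu_1(x;o_0)\equiv e/q\pmod1$. Let $y$ be the vector of least Euclidean norm, supported on $U$, whose moments about $o_0$ are $0$ for $r=0$, $e/q$ for $r=1$, and the fractional part of $\mu_r(x;o_0)$ for $r\ge2$. The Gram matrix of the functions $|U|^{-r-1/2}\binom{i-o_0}r$ on $U$ converges to that of the functions $\theta^r/r!$ on $[0,1]$, which is invertible. Hence
\[
\|y\|_2=O\big(|U|^{-3/2}|e|/q+|U|^{-5/2}\big)\lesssim N^{-1.9}.
\]
The vector $z=x-y$ is balanced, and $\|z\|_1\lesssim1/q$.

\emph{Step 2: $z$ is a sum of short balanced vectors.} Let $z^{\le j}$ be the restriction of $z$ to the first $j$ blocks. Define a carry vector $\chi^j$, supported on $\{o_j,\dots,o_j+D\}$, by prescribing its moments about $o_j$. Its moment of order zero is $\mu_0(z^{\le j};o_j)$, which is $\lesssim1/q$ in absolute value. For $r\ge1$, its moment is the fractional part of $\mu_r(z^{\le j};o_j)$. This is a fixed triangular system with unit diagonal, so $\chi^j$ exists and has entries $O(1)$.

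By construction $z^{\le j}-\chi^j$ is balanced, and $\chi^0=\chi^{j_*}=0$. Therefore the vectors
\[
v^j=z|_{U_j}+\chi^{j-1}-\chi^j
\]
are balanced and sum to $z$. For $r\ge1$, equation \eqref{eq:van} and $h\ge q$ give
\[
|\mu_r(v^j;o_{j-1})|\lesssim h^r/q+h^{r-1}\lesssim h^r/q .
\]

\emph{Step 3: the common letters cancel the $v^j$.} Outside $U$, set $\xi'=\xi$. Independently in each block $U_j$, use Lemma~\ref{lem:shift} to couple $\xi$ and $\xi'$ so that $(\xi'-\xi)|_{U_j}$ has the same moments as $v^j$. The probability that one of these couplings fails is
\[
\lesssim\frac Nh\cdot\frac{h^{-1/2}}q\le N^{-0.075}.
\]
If none fails, then
\[
f(w)-f(w')=y+\sum_j\big(v^j+(\xi-\xi')|_{U_j}\big).
\]
Each term of the sum has vanishing moments and $\ell^1$ norm $O(h)$, so Lemma~\ref{lem:norm}(b) applies to the sum. Lemma~\ref{lem:norm}(a) applies to $y$. Together they give $\|f(w)-f(w')\|_*\lesssim N^{-1.9}$. By Lemma~\ref{lem:leaf}, the two stars are then at distance $\lesssim N^{-0.15}$. Averaging over the coupling proves the proposition.
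\end{proof}

\section{Complexity analysis}

By Proposition~\ref{prop:decode}, the leaves determine the secret. We now show that, to an efficient observer, they look as if they had been generated without it. We then derive the lower bounds.

\subsection{Simulating the leaves from the frame}

We allow the observer to learn a small fraction of the secret from another source.

\begin{definition}\label{def:side}
A random variable $X$ is \emph{side information} if it is independent of $Y$ given $V$, and there is a random set $I$ of rare sites of $V$ such that:
\begin{enumerate}
\item[(i)] $(V,I,X)$ can be sampled in polynomial time;
\item[(ii)] $I$ is independent of $s$ given $F$, and $|I|/K\to1$ in probability;
\item[(iii)] given $F$, $I$, $X$ and the bits of $s$ outside $I$, the bits in $I$ are independent and uniform.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:sim}
Assume LWE. There is a polynomial-time algorithm $\Sim$, which does not depend on $c$, such that $(X,Y)$ and $(X,\Sim(F))$ are indistinguishable for all side information $X$.
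\end{proposition}

\begin{proof}
We first define an algorithm $\Gen$. Its input is $F$, a weight $\omega$, and pairs $(\bar a_j,b_j)\in\Z_q^K\times\Z_q$ for $j\le M$. For each $j$ it does the following.
\begin{enumerate}
\item Sample the frame of $W_j$ conditionally on $a_j\equiv\bar a_j$, using Lemma~\ref{lem:core}(b).
\item Draw uniform secrets of weight $\omega$, at most $q^2$ times, until finding one, $s_j'$, with $\langle\bar a_j,s'_j\rangle\equiv b_j$.
\item Fill the frame with $s'_j$, and output a star with this center under $Q_1$.
\end{enumerate}
If a step fails, the output is arbitrary. The algorithm $\Sim$ runs $\Gen$ with independent uniform pairs and with $\omega\sim\mathrm{Bin}(K,1/2)$.

Step 2 rarely fails when $F$ is regular, $\bar a_j$ is uniform and $K/4\le\omega\le3K/4$. There are then at least $2^{K/4}$ secrets of weight $\omega$. Any two are linearly independent over $\Z_q$, so their inner products with $\bar a_j$ are uniform and pairwise independent. By Chebyshev's inequality, except with probability at most $4q^22^{-K/4}$, every residue is attained by a fraction at least $1/(2q)$ of these secrets. This covers every value of $b_j$.

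We pass from $Y$ to $\Sim(F)$ in three changes.

\emph{First change.} Replace $Y$ by the output of $\Gen$, where $\omega$ is the weight of $s$, the $\bar a_j$ are uniform, and $b_j=\langle\bar a_j,s\rangle+e_j$ with LWE noise $|e_j|\le d^2=k$. By Lemma~\ref{lem:core}(b), the frames and indel histories of the $W_j$ have the correct joint law up to $o(1)$. Condition on $V$, these indel histories, the $e_j$ and the $s_j'$. The $M$ stars are then independent, and the common letters of their centers still have the law in Lemma~\ref{lem:core}(c). With high probability, Proposition~\ref{prop:hide} applies to each star, with secrets $s$ and $s'_j$. Since $M\lesssim1$, this change costs $o(1)$ in total variation, jointly with $V$ and hence with $X$.

\emph{Second change.} Replace the $b_j$ by independent uniform residues. We show that an algorithm that detects this change would break Assumption~\ref{as:lwe}.

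Sample $(V,I,X)$ and group the sites of $I$ into consecutive pairs. With high probability, at least $d$ pairs contain one $\nC$ and one $\nG$. Let $(i_r,i'_r)$, for $r\le d$, index the first $d$ such pairs, and put $\sigma_r=s_{i_r}=1-s_{i'_r}$. By (iii), $\sigma$ is uniform given $F$, $X$, these indices and all other bits of $s$. The weight of $s$ does not depend on $\sigma$. Moreover,
\[
\langle\bar a_j,s\rangle=\sum_{r\le d}(\bar a_{j,i_r}-\bar a_{j,i'_r})\,\sigma_r+\Theta_j,
\]
where $\Theta_j$ can be computed without $\sigma$.

Now discard $\sigma$, and take $M$ challenge pairs $(\alpha_j,b_j^*)$. Choose $\bar a_j$ uniformly subject to $\bar a_{j,i_r}-\bar a_{j,i'_r}=\alpha_{j,r}$ for all $r$. Put $b_j=b^*_j+\Theta_j$ and run $\Gen$. LWE pairs produce the experiment before the change, and uniform pairs produce the experiment after it.

\emph{Third change.} The input of $\Gen$ now depends on $s$ only through $\omega$. Condition on $F$, $I$, $X$ and the bits outside $I$. Then $\omega$ is a $\mathrm{Bin}(|I|,1/2)$ variable plus the weight of those bits. A fresh $\mathrm{Bin}(K,1/2)$ variable is a $\mathrm{Bin}(|I|,1/2)$ variable plus an independent $\mathrm{Bin}(K-|I|,1/2)$ variable. By (ii), the two added terms differ by $o(\sqrt{|I|})$ in probability. Shifting $\mathrm{Bin}(|I|,1/2)$ by $r$ changes its law by $O(|r|/\sqrt{|I|})$ in total variation. We may therefore replace $\omega$ by the fresh variable at cost $o(1)$. The result is $(X,\Sim(F))$.
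\end{proof}

\subsection{Ancestral sequences and posterior sampling}

\begin{theorem}\label{thm:root}
Assume LWE. Fix $c\in\{1,2\}$, and draw $Y$ from the stationary TKF91 model on $\tau_0$ with rate matrix $Q_c$.
\begin{enumerate}
\item[(a)] Some function of $Y$ equals the subsequence of $\nC$'s and $\nG$'s of the root with probability $1-o(1)$.
\item[(b)] For every fixed $j\geq1$, a polynomial-time algorithm finds the first $j$ letters of this subsequence with probability at most $2^{-j}+o(1)$.
\item[(c)] For every polynomial-time algorithm, the expected total variation distance between its output law given $Y$ and the posterior of the root is $1-o(1)$. The same holds for the posterior of the indel history.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:decode}. For (b), let $X$ be the first $j$ bits of $s$, and let $I$ consist of the other rare sites. This is side information. On the event $K\geq j$, it is uniform and independent of $\Sim(F)$. Apply Proposition~\ref{prop:sim} to the test that compares the algorithm's guess with $X$.

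By (a), the posterior gives expected mass $1-o(1)$ to the strings whose secret is the decoded one. By (b), with $j$ arbitrarily large, an efficient algorithm outputs such a string with probability $o(1)$. This proves (c) for the root. Given $Y$ and an indel history, the root can be sampled from its conditional law in polynomial time, by applying Felsenstein's recursion to each homology class. Composing with this sampler cannot increase total variation distance, so (c) also holds for histories.
\end{proof}

\subsection{The likelihood}

\begin{theorem}\label{thm:lik}
Assume LWE. Fix $c\in\{1,2\}$, and draw $(Y,Z)$ from the stationary TKF91 model on $\tau_1$ with rate matrix $Q_c$. Every polynomial-time algorithm $\mathcal A$, given the true model and the data, satisfies
\[
\P\Big(\big|\mathcal A(Y,Z)-\ln\P_{\tau_1}(Y,Z)\big|\le k^{1/10}\Big)=o(1).
\]
\end{theorem}

The proof compares two data sets that differ only in the secret of the outgroup. Each is typical, and the ratio of their likelihoods depends on $s$ in a simple way.

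A \emph{match} is a rare site of $V$ that survives to $Z$ and is rare there. Let $S$ be the number of matches at which the two letters agree, minus the number at which they differ. Put $\rho=e^{-ct'}$, which has order $k^{-c/10}$. Let $\mathcal H$ consist of $V$, $Y$, the indel history of the outgroup branch, and the frame of $Z$.

\begin{lemma}\label{lem:out}
\begin{enumerate}
\item[(a)] With high probability there are at least $k^{0.74}$ matches. Some function of $Y$ and the frame of $Z$, the same for both values of $c$, identifies with high probability which bits of the two secrets are matched.
\item[(b)] Given $\mathcal H$, the bits of the secret of $Z$ are independent. Up to errors $\lesssim1/q$, a matched bit agrees with its ancestor with probability $(1+\rho)/2$, and any other bit is uniform.
\item[(c)] There is a function $\Gamma$ of $Y$ and the frame of $Z$ such that, with high probability,
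\[
\big|\ln\P_{\tau_1}(Y,Z)-\Gamma-S\artanh\rho\big|\le\ln2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be a rare letter. By \eqref{eq:exp} and \eqref{eq:Pg},
\[
\exp(t'Q_c)(x,y)=
\begin{cases}
\frac12e^{-t'}(1\pm\rho)+O(\gamma)&\text{if $x$ is rare},\\
\pi(y)\big(1-e^{-t'}+O(1/q)\big)&\text{if $x$ is common},
\end{cases}
\]
with the plus sign when $x=y$. Sites are independent given the indel history, so (b) follows. Also, the rare sites of $V$ are matches independently, each with probability of order $e^{-2t'}$, that is, of order $k^{-0.2}$. This gives the count in (a).

For regular $V$, the displacement of a surviving site has second moment $\lesssim N$. With high probability every match is therefore displaced by at most $N^{0.6}$. Next, consider pairs of nonhomologous sites, one in $V$ and one in $Z$, that are both rare and whose positions differ by at most $N^{0.8}$. Their expected number is $O(N\cdot N^{0.8}\gamma^2)\lesssim N^{-0.2}$. By Lemma~\ref{lem:core}(a), with high probability the matches correspond exactly to the pairs formed by an entry of $a_1$ and a rare position of $Z$ within $N^{0.7}$ of it. Proposition~\ref{prop:decode} supplies $a_1$, which proves (a).

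Define a second law $\P'$ on the data. Draw $Y$ and the frame of $Z$ from their true law, and decode $s$ and the matches. Then draw the secret of $Z$ using the probabilities in (b) without the error terms, or uniformly if decoding does not return a valid matching. By (a), (b) and Proposition~\ref{prop:decode}, the total variation distance $\theta$ between $\P_{\tau_1}$ and $\P'$ is $o(1)$. The data for which $\P_{\tau_1}/\P'$ lies outside $[1/2,2]$ have $\P_{\tau_1}$-probability at most $3\theta$. Finally, $\ln(1\pm\rho)=\frac12\ln(1-\rho^2)\pm\artanh\rho$. So $\ln\P'(Y,Z)$ has the form $\Gamma+S\artanh\rho$ whenever the decoding is correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
Let $\theta$ be the success probability of $\mathcal A$. Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal H$, and let $S'$ be its statistic. Then $X=(Z,Z',S-S')$ is side information, with $I$ the set of rare sites deleted on the outgroup branch. Indeed, $X$ does not depend on the letters at these sites, and each site is deleted independently with probability $1-e^{-t'}\to1$.

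Consider the test that runs $\mathcal A$ twice, with independent coins, and accepts $(X,Y)$ if
\[
\big|\mathcal A(Y,Z)-\mathcal A(Y,Z')-(S-S')\artanh\rho\big|\le3k^{1/10}.
\]
Given $\mathcal H$, the two runs are independent and identically distributed. By Jensen's inequality, both succeed with probability at least $\theta^2$. The term $\Gamma$ of Lemma~\ref{lem:out}(c) is the same for $Z$ and $Z'$. The test therefore accepts with probability at least $\theta^2-o(1)$.

Now replace $Y$ by $\Sim(F)$. By Lemma~\ref{lem:out}(a,b), with high probability $Z$ and $Z'$ differ at $k^{0.7}$ or more matches. Condition on $F$, the indel history of the outgroup branch, $Z$, $Z'$, and the coins of $\Sim$ and $\mathcal A$. This fixes both outputs of $\mathcal A$. At the matches where $Z$ and $Z'$ differ, the ancestral letters are still independent and uniform on $\{\nC,\nG\}$, by the symmetry of $Q_c$. So $(S-S')/2$ is a sum of at least $k^{0.7}$ independent uniform signs. For the test to accept, this sum must fall in a fixed interval of length $O(k^{0.1}/\rho)=O(k^{0.3})$. This has probability $O(k^{0.3}/k^{0.35})=o(1)$.

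Proposition~\ref{prop:sim} now gives $\theta^2=o(1)$.
\end{proof}

\subsection{Rates and topologies}

\begin{theorem}\label{thm:rate}
Assume LWE. Draw $c$ uniformly from $\{1,2\}$, and draw data from the stationary TKF91 model on $\tau_1$ with rate matrix $Q_c$. Maximum likelihood over these two values returns $c$ with probability $1-o(1)$. A polynomial-time algorithm returns $c$ with probability at most $1/2+o(1)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:decode} and Lemma~\ref{lem:out}(a), the data determine $S$ and the number of matches with high probability. By Lemma~\ref{lem:out}(a,b), their ratio is within $k^{-0.3}$ of $\rho$ with high probability. This separates the two values of $\rho$, which have orders $k^{-0.1}$ and $k^{-0.2}$. Maximum likelihood is the optimal test under the uniform prior, so it does at least as well.

As in the previous proof, $Z$ is side information. Hence $(Z,Y)$ is indistinguishable from $(Z,\Sim(F))$ for each $c$. It remains to compare the two laws of $(F,Z)$. The law of the indel history does not depend on $c$, and the two substitution matrices differ by a multiple of $\Pi_g$ with coefficient at most $1$ in absolute value. At a blank of $F$, the rows of $\Pi_g$ for $\nC$ and $\nG$ cancel. For a common letter $x$, we have $\sum_y|\Pi_g(x,y)|\le2\kappa$. The two laws are therefore at total variation distance $O(N\kappa)=O(k/q)=o(1)$.
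\end{proof}

For the last result we allow one rate to vary over the tree. A \emph{fast branch} has length $N^{-2}$, and its rate matrix is $Q_1$ with the rates $\nC\to\nG$ and $\nG\to\nC$ increased by $N^2(\ln k)/6$. The model remains stationary and reversible.

Attach a node $x$ to the root of $\tau_0$ by an ordinary branch of length $N^{-2}$. Use four fast branches to join $x$ to a leaf $Z_1$ and to a node $y$, and to join $y$ to leaves $Z_2$ and $Z_3$. Call this tree $\tau_2$. Let $\tau_3$ be the same tree with $Z_1$ and $Z_2$ exchanged. The two trees differ by one nearest-neighbor interchange.

\begin{theorem}\label{thm:top}
Assume LWE. Draw a tree uniformly from $\{\tau_2,\tau_3\}$, and draw data from the stationary TKF91 model on it, with rate matrix $Q_1$ except on the four fast branches. Maximum likelihood over these two trees returns the correct one with probability $1-o(1)$. A polynomial-time algorithm returns it with probability at most $1/2+o(1)$.
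\end{theorem}

\begin{proof}
With high probability, the only events on the five new branches come from the added rates. Up to $o(1)$ in total variation, the new leaves therefore have frame $F$. Each fast branch keeps each bit of the secret with probability $\rho_*=k^{-1/3}$, and otherwise resamples it uniformly.

Under $\tau_2$, the secrets of $Z_1$ and $Z_2$ have correlations $\rho_*$ and $\rho_*^2$ with $s$. Under $\tau_3$ these values are exchanged. The empirical correlations have standard deviation at most $K^{-1/2}$, which is $o(\rho_*)$ for regular $V$. Together with Proposition~\ref{prop:decode}, this gives a test with error $o(1)$, and maximum likelihood does at least as well.

Under either tree, $X=(Z_1,Z_2,Z_3)$ is side information. Here $I$ is the set of rare sites resampled on both fast branches at $x$. Encode the three bits at a site as signs $z_1,z_2,z_3$. Under $\tau_2$, their density with respect to the uniform law is
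\[
1+\rho_*^2z_2z_3+\rho_*^3z_1(z_2+z_3).
\]
Given $F$, the Kullback--Leibler divergence of $X$ from three independent uniform secrets is thus at most $3K\rho_*^4$, which has mean $3k^{-1/3}$. The same holds under $\tau_3$. So the two laws of $(X,\Sim(F))$ are at distance $o(1)$, and Proposition~\ref{prop:sim} completes the proof.
\end{proof}

\section{Discussion}

Under LWE, TKF91 has no general analogue of Felsenstein's recursion, even one that is approximate, randomized, and only required to work on typical data. The lower bounds do not depend on the form of the algorithm. They apply to Markov chains, particle methods and low-rank automata alike, whenever these run in polynomial time. The difficulty comes from the unknown homology: once the indel history is supplied, the conditional likelihood and the root posterior of the same models are easy to compute. Theorems~\ref{thm:rate} and~\ref{thm:top} also show that unaligned sequences can contain information about rates and topologies that maximum likelihood uses and that no efficient method can recover.

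The results are asymptotic, and the exponents in the construction are very large. They do not show that existing software fails on biological data. They show that a polynomial-time guarantee must restrict the tree or the rates. Our construction uses two rare nucleotides, so that a short branch can move the secret letters without changing them. It also uses long terminal branches, so that a star acts as a linear measurement. We do not know whether inference on typical data can be hard for a fixed rate matrix, such as that of Jukes and Cantor, or when all branch lengths lie between two positive constants. It is also open whether the gap between topologies can occur with the same rates on every branch.

\end{document}
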